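# The reach of mixed-precision iterative refinement for the Sylvester matrix equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how ill conditioned a Sylvester equation $AX+XB=C$ can be if iterative refinement is to converge for all complex errors of relative size $u$ in the correction step. Let $k$ be the order of the smaller coefficient. For sufficiently small $u$ and $k\ge 4\log_2(1/u)$, we determine the largest such condition number up to absolute constants. It has the classical order $u^{-1}$ if the corrections only have a small residual, and order $u^{-2}$ if they are backward stable. It has order $\min\{\sqrt k\,u^{-2},u^{-3}\}$ if they are computed exactly from one fixed pair of inexact Schur factors, which models the mixed-precision algorithms of Dmytryshyn, Fasi, Higham, and Liu. These are extremal values, and better conditioned equations can still fail. The main tool is a new inequality between two classical separations: an equation at relative distance $\delta$ from a singular Sylvester equation has condition number at most $19\min\{\sqrt k\,\delta^{-2+1/k},\delta^{-3}\}$. This bound is optimal up to an absolute constant for small $\delta$ and $k\ge4\log_2(1/\delta)$.

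## 1. Introduction

Given $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{n\times n}$, and $C\in\mathbb C^{m\times n}$, the Sylvester equation
$$\mathcal S(X):=AX+XB=C \tag{1.1}$$
is a linear system for the entries of $X$, with matrix $M_f=I_n\otimes A+B^T\otimes I_m$. The choice $B=A^*$ gives the Lyapunov equation. Both occur in control, model reduction, and the study of invariant subspaces. Bhatia and Rosenthal [3] survey the theory and Simoncini [18] the algorithms.

Dmytryshyn, Fasi, Higham, and Liu [8] solve (1.1) by computing the Schur decompositions of $A$ and $B$ once, in low precision, and reusing them in a refinement loop run in high precision. If $u$ is the relative backward error of the decompositions, their analysis guarantees convergence for condition numbers $\kappa$ up to about $u^{-1}$. This is also the limit of standard refinement for linear systems [5]. The errors in their method are special, however: they perturb only $A$ and $B$, and they are the same at every step.

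How large can $\kappa$ be for an equation on which such a method is certain to converge? We call this value the *reach* of the method. Table 1.1 gives the answer and compares it with the reach of two other ways of computing the corrections. The first row is classical.

**Table 1.1.** Reach up to absolute constants, for complex errors, sufficiently small $u$, and $k=\min(m,n)\ge4\log_2(1/u)$.

| Corrections | Reach |
|---|---|
| have a small residual | $u^{-1}$ |
| are backward stable | $u^{-2}$ |
| are exact for fixed inexact Schur factors | $\min\{\sqrt k\,u^{-2},\,u^{-3}\}$ |

The last row depends on the relation between $\kappa$ and the relative distance $\delta$ from (1.1) to a singular Sylvester equation. Varah [20] introduced this distance and showed that $\kappa\ge1/\delta$. Demmel [6], [7] studied it further, and Mitchell [13] gives algorithms to compute it. In the opposite direction, block substitution gives $\kappa=O(\delta^{-k})$ for fixed $k$. The closest results to ours are the pseudospectral bounds of Beattie [2, Appendix] and Nevanlinna [14]. The former bounds $\kappa$ by a multiple of $\delta^{-2}$ times the length of a contour separating the pseudospectra of $A$ and $-B$, and this length depends on the matrices. We obtain a bound in terms of $\delta$ and $k$ alone, and we show that $3$ is the smallest exponent that is valid with a constant independent of the dimension.

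Section 2 fixes the notation and the error models. In Section 3 we bound $\kappa$ in terms of $\delta$ and construct extremal equations. Section 4 treats refinement with fixed Schur factors, including rounding errors in the high precision. Section 5 treats errors that change from step to step, and Section 6 lists open questions.

## 2. Background

Throughout, $k=\min(m,n)\ge2$ and $\mathcal S$ is nonsingular. We write $\|\cdot\|$ for the 2-norm of a vector or matrix and $\Lambda(\cdot)$ for the spectrum. Operators on $\mathbb C^{m\times n}$ carry the norm induced by $\|\cdot\|_F$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only absolute constants.

### 2.1. Condition numbers and separation

With $\nu=\|A\|+\|B\|$, we define
$$\kappa=\nu\|\mathcal S^{-1}\|=\frac{\nu}{\operatorname{sep}_F(A,-B)},\qquad 
\underline\kappa=\nu\max_{\|v\|=\|w\|=1}\|\mathcal S^{-1}(vw^*)\|.$$
The second quantity involves only right-hand sides of rank one, and $\underline\kappa\le\kappa$. Varah's separation is
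$$\operatorname{sep}_\lambda(A,-B)=\min_{z\in\mathbb C}\bigl(\sigma_{\min}(zI-A)+\sigma_{\min}(zI+B)\bigr).$$
It equals the smallest $\|E\|+\|F\|$ for which $A+E$ and $-(B+F)$ share an eigenvalue [13], [20]. We set $\delta=\operatorname{sep}_\lambda(A,-B)/\nu$. Taking $z\in\Lambda(A)$ shows that $\delta\le1$.

We will use Rosenblum's formula [16] for the solution of (1.1),
$$X=\sum_{\lambda\in\Lambda(A)}\operatorname*{Res}_{z=\lambda}\,(zI-A)^{-1}C(zI+B)^{-1}. \tag{2.1}$$

### 2.2. Error models

A refinement step computes $R_i=C-\mathcal S(X_i)$ and $X_{i+1}=X_i+D_i$, where
$$(\mathcal S+\mathcal P_i)(D_i)=R_i+G_i,\qquad \mathcal P_i(Y)=E_iY+YF_i,\qquad \|E_i\|+\|F_i\|\le u\nu .$$
All errors may be complex. We consider four models.

- **M1 (small residual).** $\mathcal P_i=0$ and $\|G_i\|_F\le u\nu\|D_i\|_F$.
- **M2 (backward stable).** $\mathcal P_i$ may depend on $i$, and $\|G_i\|_F\le u\|R_i\|_F$.
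- **M3 (varying factors).** $\mathcal P_i$ may depend on $i$, and $G_i=0$.
- **M4 (fixed factors).** $\mathcal P_i=\mathcal P$ for all $i$, and $G_i=0$.

Model M1 is the standard guarantee for the Bartels–Stewart algorithm [1] run in low precision [11, sect. 16.1]. Higham [10] showed that it does not imply backward stability.

Both algorithms of [8] follow M4 when their high-precision operations are exact. Indeed, they iterate on an equation obtained from (1.1) by similarity transformations $V_A$ and $V_B$ that are unitary or nearly so, and their triangular factors have the form $V_A^{-1}(A+E)V_A$ and $V_B^{-1}(B+F)V_B$. Note that $u$ is a backward error, which may exceed the unit roundoff by a factor depending on $m$ and $n$.

A pair $(A,B)$ is *safe* for a model if every admissible $\mathcal S+\mathcal P_i$ is nonsingular and $X_i\to X$ for all $C$, all $X_0$, and all admissible errors. The *reach* of the model is the supremum of $\kappa$ over the safe pairs of orders $m$ and $n$. These notions are unchanged when $A$ and $B$ are multiplied by the same positive number. From the definitions,
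$$\text{safe for M2}\ \Rightarrow\ \text{safe for M3}\ \Rightarrow\ \text{safe for M4}\ \Rightarrow\ u<\delta. \tag{2.2}$$
A pair with $\kappa$ below the reach need not be safe. For normal coefficients, for example, $\delta=1/\kappa$.

The reach of M1 follows from the usual argument. If $u\kappa<1/2$, each step multiplies the norm of the error by at most $u\kappa/(1-u\kappa)<1$. If $u\kappa\ge1$, there is $Y\ne0$ with $\|\mathcal S(Y)\|_F\le u\nu\|Y\|_F$, and for $C=0$ the iterates can alternate between $0$ and $Y$. Diagonal pairs realize every $\kappa\ge1$, so for $u<1/2$ the reach lies between $1/(2u)$ and $1/u$.

## 3. Conditioning and distance to singularity

For $0<t\le1$, define the decreasing function
$$\Phi_k(t)=\min\{\sqrt k\,t^{-2+1/k},\ t^{-3}\}.$$

### 3.1. An upper bound

We average (2.1) over a band of pseudospectral boundaries. The length–area argument that controls the average is modeled on the one used for derivatives of rational functions [9].

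After scaling and possibly transposing (1.1), we may assume that $\nu=1$ and $m=k$. The function $s(z)=\sigma_{\min}(zI-A)$ is 1-Lipschitz. Let
$$\Omega=\{z:\delta/3<s(z)<2\delta/3\},\qquad \varphi=\min\{1,\max\{0,\,2-3s/\delta\}\}.$$
Then $\varphi$ has compact support and equals 1 near $\Lambda(A)$. It vanishes near $\Lambda(-B)$, because $s\ge\delta$ on that set. Almost everywhere, $\nabla\varphi=-3\nabla s/\delta$ in $\Omega$ and $\nabla\varphi=0$ outside $\Omega$.

The integrals below are with respect to area. The integration-by-parts formulas we use are standard for smooth $\varphi$. They extend to our Lipschitz $\varphi$ by mollification, since $\nabla\varphi$ is bounded and has compact support disjoint from both spectra.

Green's theorem turns (2.1) into
$$X=-\frac1\pi\int_\Omega \frac{\partial\varphi}{\partial\bar z}\,(zI-A)^{-1}C(zI+B)^{-1}.$$
In $\Omega$ we have $\sigma_{\min}(zI+B)\ge\delta-s$ and $s(\delta-s)\ge2\delta^2/9$. As $|\partial\varphi/\partial\bar z|=|\nabla\varphi|/2$, it follows that
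$$\kappa\le\frac{27}{4\pi\delta^3}\int_\Omega|\nabla s|. \tag{3.1}$$
Since $s(z)\ge|z|-1$, the set $\Omega$ lies in the disk $|z|\le5/3$. Using $|\nabla s|\le1$ in (3.1) gives $\kappa\le 19\delta^{-3}$.

To bring in the dimension, let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $A$, with multiplicity, and consider
$$h(z)=\log\|\operatorname{adj}(zI-A)\|=\sum_{j=1}^k\log|z-\lambda_j|-\log s(z).$$
The second expression holds off $\Lambda(A)$, where it shows that $h$ is locally Lipschitz. The logarithm of the norm of a matrix polynomial is subharmonic on $\mathbb C$, and $\varphi\ge0$, so $\int\nabla\varphi\cdot\nabla h\le0$. Moreover,
$$\int\nabla\varphi\cdot\nabla\log|z-\lambda_j|=-2\pi\varphi(\lambda_j)=-2\pi .$$
Combining these facts, and then using $s<2\delta/3$ in $\Omega$, we obtain
$$\frac3\delta\int_\Omega\frac{|\nabla s|^2}{s}\le2\pi k,\qquad \int_\Omega|\nabla s|^2\le\frac{4\pi}{9}k\delta^2. \tag{3.2}$$

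It remains to bound the area of $\Omega$. Pólya's inequality states that, for a monic polynomial $\chi$ of degree $k$, the set $\{|\chi|\le r^k\}$ has area at most $\pi r^2$ [15, Chap. 5]. In $\Omega$,
$$|\det(zI-A)|\le s(z)\|zI-A\|^{k-1}\le(8/3)^k\delta,$$
so $\Omega$ has area at most $\pi(8/3)^2\delta^{2/k}$. By (3.2) and the Cauchy–Schwarz inequality,
$$\int_\Omega|\nabla s|\le\frac{16\pi}{9}\sqrt k\,\delta^{1+1/k}.$$
Substituting into (3.1) completes the proof of our first result.

**Theorem 3.1.** *Every nonsingular Sylvester equation satisfies*
$$\kappa\le\min\{12\sqrt k\,\delta^{-2+1/k},\ 19\,\delta^{-3}\}\le19\,\Phi_k(\delta).$$

The same proof bounds $\nu\|\mathcal S^{-1}\|$ in the operator norm induced by any unitarily invariant norm.

### 3.2. Equations with spectra in a half-plane

It is classical that Jordan blocks can make $\kappa$ much larger than $1/\delta$; see [6], [20]. To obtain constants independent of $k$, we replace the repeated eigenvalue by the poles of a Butterworth filter [4].

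Let $0<t\le1/64$, and set
$$p=\min\{k,\lfloor\log_8(1/t)\rfloor\}\ge2,\qquad r=t^{1/p}.$$
Then $r\le1/8$. Either $p=k$ or $r\ge1/64$, so $r\ge t^{1/k}/64$. The numbers
$$\mu_j=r\exp\bigl(\mathrm i\pi(2j-p-1)/(2p)\bigr),\qquad j=1,\dots,p,$$
lie in the open right half-plane. The polynomial $\chi(z)=\prod_j(z-\mu_j)$ satisfies Butterworth's identity
$$|\chi(\mathrm i\omega)|^2=r^{2p}+\omega^{2p}\ge t^2,\qquad\omega\in\mathbb R.$$

Let $T$ be upper bidiagonal, with diagonal $\mu_1,\dots,\mu_p$ and ones above it. Each entry on the $d$th superdiagonal of $(\mathrm i\omega I-T)^{-1}$ is the reciprocal of a product of $d+1$ distinct factors of $\chi(\mathrm i\omega)$. If $|\omega|\le1/4$, every factor has modulus at most $1/2$, so the entry has modulus at most $2^{d+1-p}/t$. If $|\omega|>1/4$, every factor has modulus at least $1/8$, and the same bound follows from $8^p\le1/t$. Summing over the diagonals gives $\|(\mathrm i\omega I-T)^{-1}\|\le2/t$.

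Now take $A=T\oplus I_{m-p}$ and $B=T^*\oplus I_{n-p}$, which is a Lyapunov pair if $m=n$. Then $2\le\nu\le9/4$ and
$$\sigma_{\min}(\mathrm i\omega I-A),\ \sigma_{\min}(\mathrm i\omega I-B)\ \ge\ t/2\ \ge\ 2t\nu/9,\qquad \omega\in\mathbb R. \tag{3.3}$$
By the maximum principle, this bound holds for $\sigma_{\min}(zI-A)$ in the left half-plane and for $\sigma_{\min}(zI+B)$ in the right half-plane.

For $C=e_pe_p^T$, writing (2.1) as an integral along the imaginary axis gives
$$X_{11}=\frac1{2\pi}\int_{-\infty}^\infty\frac{d\omega}{r^{2p}+\omega^{2p}}\ge\frac{r}{2\pi t^2}.$$
Therefore
$$\delta\ge\frac{2t}9,\qquad \underline\kappa\ge\frac{t^{-2+1/k}}{64\pi}. \tag{3.4}$$

### 3.3. Equations with interlaced spectra

To exceed $\delta^{-2}$, we need both resolvents to be large along a long contour, and we need their contributions to (2.1) not to cancel. We place eigenvalues of $A$ and $-B$ on $q$ interlaced circles each. Two further blocks then amplify one entry of each resolvent uniformly over the unit disk.

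Fix $0<t\le1/4$ and an integer $q$ with $2\le q\le1/t$, and set
$$g=(q/t)^{1/2}\le1/t,\qquad p=\lceil\log_2(1/t)\rceil\ge2.$$

#### 3.3.1. The central block

Index the coordinates of $\mathbb C^{2q}$ by the integers modulo $2q$. Let $\Pi e_j=e_{j+1}$, and define
$$\langle j\rangle=1+\operatorname{dist}(j,2q\mathbb Z),\qquad w_j=\Bigl(\frac{\langle j\rangle}{\langle j-q\rangle}\Bigr)^{1/4},\qquad W=\operatorname{diag}(w_j),\qquad U=W\Pi W^{-1}.$$
Shifts with power weights also occur in lower bounds for the Kreiss matrix theorem [19]. Here the weights prevent the loss of a logarithmic factor.

We have $w_0\le1$, $w_{q-j}=1/w_j$, and $\|U\|=\max_j w_{j+1}/w_j\le\sqrt2$. Also, $\langle j\rangle+\langle j-q\rangle=q+2$, and $\langle j\rangle$ takes each value at most twice. Hence
$$\sum_j w_j^{-2}=\sum_jw_j^2\le2\sum_{l=1}^{q+1}\sqrt{\frac{q+1}{l}}\lesssim q,\qquad 
\sum_j\frac{w_j^2}{\langle j\rangle}\le\sum_{l=1}^{q+1}\frac{2}{\sqrt{l(q+2-l)}}\lesssim1. \tag{3.5}$$
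Since $\Pi^{2q}=I$,
$$(zI-rU)^{-1}=\sum_{j=0}^{2q-1}c_j(z,r)\,W\Pi^jW^{-1},\qquad c_j(z,r)=\frac{z^{2q-1-j}r^j}{z^{2q}-r^{2q}}. \tag{3.6}$$

For $\sigma\in\{1,1/2\}$, define
$$r_l=(\sigma8^{-l})^{1/q}\in[1/16,1],\quad l=1,\dots,q,\qquad \Gamma_\sigma=r_1U\oplus\dots\oplus r_qU.$$
Let $x$ consist of $q$ stacked copies of $q^{-1/2}We_0$, and let $y$ consist of $q$ stacked copies of $q^{-1/2}W^{-1}e_q$. Both have norm $w_0\le1$.

Put $\theta_l=\min\{|z|/r_l,\ r_l/|z|\}$, and call $z$ *$\sigma$-regular* if $\theta_l^{2q}\le1/2$ for all $l$. A point fails to be $\sigma$-regular only if $q\log_2|z|$ is at distance less than $1/2$ from one of the integers $\log_2\sigma-3l$. The two values of $\sigma$ give disjoint sets of integers, so every $z$ is regular for at least one of them. Every $z$ with $|z|\ge2$ is regular for both.

Let $z$ be $\sigma$-regular and $H=(zI-\Gamma_\sigma)^{-1}$. Treating $|z|>r_l$ and $|z|<r_l$ separately, and with the convention $0^0=1$, we find
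$$|c_j(z,r_l)|\le32\,\theta_l^{d_j},\qquad d_j=\min\{j,\,2q-1-j\}.$$
The radii form a geometric progression, so $\sum_l\theta_l^d\le2/(1-8^{-d/q})$ for $d\ge1$. Together with the trivial case $d=0$, this gives
$$\sum_{l=1}^q\theta_l^d\lesssim\frac q{1+d},\qquad d=0,1,\dots,2q.$$
Using (3.5), (3.6), and $\langle j\rangle\le2(1+d_j)$, we obtain
$$\|Hx\|^2=\|y^TH\|^2=\frac1q\sum_{l,j}|c_j(z,r_l)|^2w_j^2\lesssim\sum_j\frac{w_j^2}{\langle j\rangle}\lesssim1, \tag{3.7}$$
and, since $d_q=q-1$,
$$y^THx=\frac1q\sum_{l=1}^qc_q(z,r_l),\qquad |y^THx|\lesssim\frac1q. \tag{3.8}$$
Finally, the $(j,j')$ entry of each diagonal block of $H$ has modulus at most $32w_j/w_{j'}$. Bounding the 2-norm of each block by its Frobenius norm gives
$$\|H\|\lesssim q. \tag{3.9}$$

#### 3.3.2. The amplifying blocks

Let $J$ be the $p\times p$ matrix with ones on the first superdiagonal and zeros elsewhere. For $\rho\in\{4,32\}$, set
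$$N_\rho=a_\rho(J+g^{-1}e_pe_1^T),\qquad a_\rho=\rho g^{1/p}\in[\rho,2\rho].$$
Then $\|N_\rho\|=a_\rho$ and $N_\rho^p=\rho^pI$, so
$$G:=(zI-N_\rho)^{-1}=\sum_{j=0}^{p-1}\frac{z^{p-1-j}N_\rho^j}{z^p-\rho^p},\qquad e_1^TGe_p=-\frac{g}{a_\rho\bigl(1-(z/\rho)^p\bigr)}. \tag{3.10}$$
For $|z|\le\rho/2$, the sum gives $\|G\|\le4a_\rho^{p-1}/\rho^p=4g/a_\rho\le g$. For $|z|\ge4\rho$, the Neumann series gives $\|G\|\le1/(2\rho)\le g$.

We now assemble the real matrix $L(\sigma,\rho)$, of order $2q^2+2p$, and record its resolvent:
$$L=\begin{bmatrix}N_\rho&e_py^T&0\\0&\Gamma_\sigma&xe_1^T\\0&0&N_\rho\end{bmatrix},\qquad 
(zI-L)^{-1}=\begin{bmatrix}G&Ge_py^TH&Ge_p(y^THx)e_1^TG\\0&H&Hxe_1^TG\\0&0&G\end{bmatrix}.$$
If $z$ is $\sigma$-regular and $|z|\notin(\rho/2,4\rho)$, then (3.7)–(3.9) give
$$\|(zI-L)^{-1}\|\lesssim g+q+g^2/q\le3/t. \tag{3.11}$$

Take $A=L(1,4)$ and $B=-L(1/2,32)$, so that $\nu\asymp1$. At every $z$, the bound (3.11) applies to $A$ or to $-B$. For $|z|\le2$, this is because $z$ is regular for some $\sigma$. For $|z|>2$, it is because the intervals $(2,16)$ and $(16,128)$ are disjoint. Hence
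$$\delta\ge t/c_0 \tag{3.12}$$
for an absolute constant $c_0\ge2$.

#### 3.3.3. The condition number

Let $C$ have a one in its bottom left corner and zeros elsewhere. Let $f_A$ and $f_B$ be the top right entries of $(zI-A)^{-1}$ and $(zI+B)^{-1}$. By (2.1) and the identity $A(zI-A)^{-1}=z(zI-A)^{-1}-I$, the top right entry of $AX$ is the sum of the residues of $zf_Af_B$ over $\Lambda(A)$.

Write $r_l$ for the radii with $\sigma=1$ and $r_j'$ for those with $\sigma=1/2$. From (3.8), (3.10), and $g^4/q^2=t^{-2}$,
$$zf_A(z)f_B(z)=\frac{\psi(z)}{(a_4a_{32}t)^2}\sum_{l,j=1}^qz\,c_q(z,r_l)\,c_q(z,r_j'),$$
where $\psi(z)=(1-(z/4)^p)^{-2}(1-(z/32)^p)^{-2}$. On the closed unit disk, $|\psi-1|\le(16/15)^4-1<1/2$, so $\operatorname{Re}\psi\ge1/2$.

Let $z_0$ be one of the $2q$ points with $z_0^q=\pm r_l^q$. With the same sign in both formulas,
$$\operatorname*{Res}_{z=z_0}c_q(z,r_l)=\pm\frac1{2q},\qquad z_0c_q(z_0,r_j')=\pm\frac1{\xi_{lj}-\xi_{lj}^{-1}},\qquad \xi_{lj}=\Bigl(\frac{r_l}{r_j'}\Bigr)^q=2\cdot8^{j-l}.$$
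The signs cancel in the product. The terms with $j>l$ are positive, and so
$$\sum_{j=1}^q\frac1{\xi_{lj}-\xi_{lj}^{-1}}\ge\frac23-\frac{16}{15}\sum_{d\ge1}2\cdot8^{-d}=\frac{38}{105}>\frac13.$$
Thus the residues at the $2q^2$ eigenvalues of $\Gamma_1$ have a sum with real part at least $q/\bigl(6(a_4a_{32}t)^2\bigr)$.

The other eigenvalues of $A$ lie on $|z|=4$. The annulus $2\le|z|\le16$ contains no eigenvalue of $-B$, and (3.11) holds for both matrices on its boundary. The remaining residues therefore have a sum of modulus $\lesssim t^{-2}$. Since $\underline\kappa\ge\|A\|\|X\|\ge\|AX\|$, there is an absolute constant $q_0$ such that
$$\underline\kappa\gtrsim q\,t^{-2}\qquad\text{whenever }q\ge q_0. \tag{3.13}$$
Appending diagonal blocks $4I$ to $A$ and $-32I$ to $B$ preserves (3.11)–(3.13).

Given $\varepsilon>0$ and $k\ge4\log_2(1/\varepsilon)$, choose
$$t=c_0\varepsilon,\qquad q=\bigl\lfloor\min\{\sqrt k/2,\,1/t\}\bigr\rfloor .$$
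Then $p\le\log_2(1/\varepsilon)\le k/4$, so $2q^2+2p\le k$. If $\varepsilon$ is below an absolute constant, then also $t\le1/4$ and $q\ge\max\{2,q_0\}$. This proves part (b) of the next result. Part (a) is (3.4) with $t=9\varepsilon/2$.

**Theorem 3.2.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for all $m,n\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) Some pair of orders $m$ and $n$ has $\delta\ge\varepsilon$ and $\kappa\ge\underline\kappa\gtrsim\varepsilon^{-2+1/k}$.*

*(b) If $k\ge4\log_2(1/\varepsilon)$, some real pair of orders $m$ and $n$ has $\delta\ge\varepsilon$ and*
$$\kappa\ge\underline\kappa\gtrsim\min\{\sqrt k\,\varepsilon^{-2},\ \varepsilon^{-3}\}.$$

Hence the exponent $2-1/k$ in Theorem 3.1 is optimal for every fixed $k$, and the whole bound is optimal up to an absolute constant in the range of part (b). In particular, no inequality $\kappa\lesssim\delta^{-\alpha}$ with $\alpha<3$ holds in all dimensions.

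## 4. Refinement with fixed Schur factors

### 4.1. Normwise forward error analysis

With $\mathcal D=\mathcal S+\mathcal P$, model M4 is the stationary iteration $\mathcal D(X_{i+1})=C+\mathcal P(X_i)$. To include rounding errors in the high precision, we assume that the computed iterates satisfy
$$\mathcal D(\widehat X_{i+1})=C+\mathcal P(\widehat X_i)+H_i,\qquad 
\|H_i\|_F\le\eta\bigl(\|C\|_F+\nu\|\widehat X_i\|_F+\nu\|\widehat X_{i+1}\|_F\bigr). \tag{4.1}$$
The usual bounds for the residual, the triangular solve, and the update have this form [11, sects. 3.5 and 16.1]. In them, $\eta$ is the high-precision unit roundoff times a low-degree polynomial in $m$ and $n$.

We do not assume that $\|\mathcal D^{-1}\mathcal P\|<1$. Instead, we use Theorem 3.1 to bound the powers of $\mathcal D^{-1}\mathcal P$.

Let $\nu=1$ and $u\le\delta/6$. For $|\zeta|\le2$, the operator $\mathcal D-\zeta\mathcal P=\mathcal S+(1-\zeta)\mathcal P$ is a Sylvester operator whose coefficients differ from $A$ and $B$ by at most $\delta/2$ in total. The sum of their norms lies in $[1/2,3/2]$, and their relative distance to singularity is at least $\delta/3$. Theorem 3.1 gives
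$$\|(\mathcal D-\zeta\mathcal P)^{-1}\|\le K:=38\,\Phi_k(\delta/3).$$
Cauchy's estimates for the Taylor coefficients at $\zeta=0$ then yield
$$\|(\mathcal D^{-1}\mathcal P)^j\mathcal D^{-1}\|\le2^{-j}K,\qquad j\ge0. \tag{4.2}$$

The error $Z_i=\widehat X_i-X$ satisfies $\mathcal D(Z_{i+1})=\mathcal P(Z_i)+H_i$, and
$$\|H_i\|_F\le\eta\bigl(3\|X\|_F+\|Z_i\|_F+\|Z_{i+1}\|_F\bigr).$$
Unrolling the recurrence and using (4.2), we obtain
$$\|Z_i\|_F\le b_i+\eta K\sum_{j<i}2^{j+1-i}\bigl(\|Z_j\|_F+\|Z_{j+1}\|_F\bigr),$$
where
$$b_i=(1+2uK)(3/4)^i\|Z_0\|_F+6\eta K\|X\|_F.$$
For $j<i$ we have $b_{j+1}\le b_j\le(4/3)^{i-j}b_i$, so $\sum_{j<i}2^{j+1-i}(b_j+b_{j+1})\le8b_i$.

Assume that $16\eta K\le1$. Clearly $\|Z_0\|_F\le2b_0$. If $\|Z_j\|_F\le2b_j$ for all $j<i$, and we write $\|Z_i\|_F=2b_i+e$, then
$$2b_i+e\le b_i+16\eta Kb_i+\eta Ke,$$
which forces $e\le0$. By induction, we have proved the following result.

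**Theorem 4.1.** *Let $u\le\delta/6$ and $K=38\,\Phi_k(\delta/3)$, and let $\mathcal P$ be admissible in M4. If the iterates satisfy (4.1) with $16\eta K\le1$, then for all $i\ge0$*
$$\|\widehat X_i-X\|_F\le2(1+2uK)(3/4)^i\|\widehat X_0-X\|_F+12\eta K\|X\|_F.$$

### 4.2. The largest condition number

A pair that is safe for M4 has $\delta>u$ by (2.2), so Theorem 3.1 gives $\kappa\le19\Phi_k(u)$. Conversely, Theorem 4.1 with $\eta=0$ shows that the pairs of Theorem 3.2 with $\varepsilon=6u$ are safe. This determines the reach.

**Theorem 4.2.** *There is an absolute constant $u_0>0$ such that, for $m,n\ge2$ and $0<u\le u_0$,*
$$u^{-2+1/k}\lesssim\operatorname{reach}(\mathrm{M4})\le19\,\Phi_k(u).$$
*If in addition $k\ge4\log_2(1/u)$, then*
$$\operatorname{reach}(\mathrm{M4})\asymp\min\{\sqrt k\,u^{-2},\ u^{-3}\}.$$
*Both statements remain true if the reach is defined with $\underline\kappa$ in place of $\kappa$.*

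For the pairs of Theorem 3.2(b), we have $K\asymp\kappa$. If $\eta\kappa$ is below an absolute constant, Theorem 4.1 therefore gives a limiting relative error of $O(\eta\kappa)$ on these equations. This has the same order as the usual forward error bound for a solver run entirely in high precision.

## 5. Refinement with errors that change at every step

Is the factor $\min\{\sqrt k,u^{-1}\}$ in Theorem 4.2 due to the structure of the errors, or to their being fixed? Gaps between constant and time-varying perturbations are familiar in robust control, and we now show that this factor is such a gap. We take $\nu=1$ throughout the section, and note that the residuals satisfy
$$R_{i+1}=\mathcal P_i(D_i)-G_i. \tag{5.1}$$

### 5.1. Backward stable corrections

Let $(A,B)$ be safe for M2. Fix $\zeta$ with $|\zeta|=u$, and choose $Y$ with $\|Y\|_F=1$ at which $(\mathcal S+\zeta I)^{-1}$ attains its norm.

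At even steps, take $\mathcal P_i=0$ and $G_i=-u\|R_i\|_FY$. At odd steps, take $E_i=\zeta I$, $F_i=0$, and $G_i=0$. By (5.1), for even $i$,
$$\|R_{i+2}\|_F=u^2\|(\mathcal S+\zeta I)^{-1}\|\,\|R_i\|_F.$$
Convergence requires $\|(\mathcal S+\zeta I)^{-1}\|<u^{-2}$. By safety, this inverse exists on the whole disk $|\zeta|\le u$, and the maximum principle gives
$$\kappa<u^{-2}. \tag{5.2}$$

### 5.2. Varying Schur factors

The previous argument perturbs the right-hand side. We next obtain the same bound for $\underline\kappa$ by perturbing only the coefficients.

Let $(A,B)$ be safe for M3. The error propagators $\mathcal T_{\mathcal P}=(\mathcal S+\mathcal P)^{-1}\mathcal P$ form a compact set, and every infinite product of them tends to zero. By compactness of the space of sequences, there is $j_0$ such that every sequence has an initial product of at most $j_0$ factors with norm less than 1. Splitting a product into such blocks shows that all finite products are uniformly bounded.

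Following Rota and Strang [17], let $V(Y)$ be the supremum of $\|\mathcal T_j\cdots\mathcal T_1Y\|_F$ over all products, including the empty one. This is a norm, and $V(\mathcal T_{\mathcal P}Y)\le V(Y)$. The function $\zeta\mapsto\mathcal T_{\zeta\mathcal P}$ is analytic for $|\zeta|\le1$ and has derivative $\mathcal S^{-1}\mathcal P$ at zero. Cauchy's estimate gives
$$V(\mathcal S^{-1}\mathcal PY)\le V(Y)\qquad\text{for every admissible }\mathcal P. \tag{5.3}$$

Define a second norm by
$$V_1(Y)=\max_{\|E\|\le1}V\bigl(\mathcal S^{-1}(EY)\bigr).$$
It satisfies $V_1(AY)\le\|A\|V_1(Y)$. Applying (5.3) once with a left and once with a right perturbation, we find that for all $Y$ and $F$
$$V_1\bigl(\mathcal S^{-1}(YF)\bigr)\le u^{-1}V\bigl(\mathcal S^{-1}(YF)\bigr)\le u^{-2}\|F\|\,V(Y). \tag{5.4}$$

Let $\|E\|,\|F\|\le1$ and $Z=\mathcal S^{-1}(EY)$, so that $EYF=AZF+ZBF$. Left multiplication by $A$ commutes with $\mathcal S^{-1}$, and hence
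$$\mathcal S^{-1}(EYF)=A\,\mathcal S^{-1}(ZF)+\mathcal S^{-1}(ZBF).$$
By (5.4),
$$V_1\bigl(\mathcal S^{-1}(EYF)\bigr)\le u^{-2}(\|A\|+\|B\|)V(Z)\le u^{-2}V_1(Y).$$

Finally, choose unit vectors $v,w,x,y$ such that $Y=\mathcal S^{-1}(vw^*)$ satisfies $x^*Yy=\underline\kappa$. For $E=vx^*$ and $F=yw^*$, we have $\mathcal S^{-1}(EYF)=\underline\kappa Y$. Therefore
$$\underline\kappa\le u^{-2}. \tag{5.5}$$

### 5.3. Attainability of the bounds

We use the Riccati characterization of the complex stability radius, due to Hinrichsen and Pritchard [12], in the following form. Suppose that $\Lambda(A)$ lies in the open right half-plane and that $\sigma_{\min}(\mathrm i\omega I-A)>\gamma>0$ for all real $\omega$. Then there is a Hermitian positive definite $P$ with
$$A^*P+PA=\gamma(P^2+I).$$

Assume that both $A$ and $B$ satisfy these hypotheses with $\gamma=10u$. Applying the result to $B^*$ also gives a Hermitian positive definite $Q$ with $BQ+QB^*=\gamma(Q^2+I)$. After unitary changes of basis, $P=\operatorname{diag}(\alpha_j)$ and $Q=\operatorname{diag}(\beta_l)$. The diagonal entries of the first equation give $\gamma(\alpha_j^2+1)\le2\alpha_j$, and likewise for $\beta_l$. Hence
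$$\gamma/2\le\alpha_j,\beta_l\le2/\gamma.$$

Introduce the weighted norms
$$\|D\|_+^2=\sum_{j,l}(\alpha_j+\beta_l)(1+\alpha_j\beta_l)|D_{jl}|^2,\qquad 
\|Y\|_-^2=\sum_{j,l}\frac{\alpha_j\beta_l}{\alpha_j+\beta_l}|Y_{jl}|^2.$$
Let $Y=(A+E)D+D(B+F)$, where $\|E\|+\|F\|\le u$. In the Loewner order,
$$E^*P+PE\succeq-u(P^2+I),\qquad FQ+QF^*\succeq-u(Q^2+I).$$
Using the Riccati equations, the identity $(\alpha^2+1)\beta+\alpha(\beta^2+1)=(\alpha+\beta)(1+\alpha\beta)$, and the Cauchy–Schwarz inequality, we obtain
$$(\gamma-u)\|D\|_+^2\le2\operatorname{Re}\operatorname{tr}(D^*PYQ)\le2\|D\|_+\|Y\|_-.$$
Thus every admissible perturbed operator is nonsingular, and $\|D\|_+\le2\|Y\|_-/(9u)$.

Comparing weights gives
$$\|ED\|_-\le\|EDQ^{1/2}\|_F\le\|E\|\|D\|_+,\qquad \|DF\|_-\le\|P^{1/2}DF\|_F\le\|F\|\|D\|_+ .$$
The weights of $\|\cdot\|_-^2$ lie in $[\gamma/4,1/\gamma]$. In model M2, this gives $\|G_i\|_-\le(2u/\gamma)\|R_i\|_-=\|R_i\|_-/5$. It now follows from (5.1) that
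$$\|R_{i+1}\|_-\le\frac29\|R_i+G_i\|_-+\|G_i\|_-\le\frac7{15}\|R_i\|_-,$$
so the pair is safe for M2.

By (3.3), this argument applies to the pair of Section 3.2 with $t=50u$, after scaling to $\nu=1$. Combining (3.4) with (2.2), (5.2), (5.5), and Theorem 3.1 proves our last result.

**Theorem 5.1.** *Let $m,n\ge2$ and $0<u\le1/3200$. Then*
$$u^{-2+1/k}\lesssim\operatorname{reach}(\mathrm{M2})\le\min\{12\sqrt k\,u^{-2+1/k},\ u^{-2}\}.$$
*In particular, $\operatorname{reach}(\mathrm{M2})\asymp u^{-2}$ if $k\ge\log_2(1/u)$. If the reach is defined with $\underline\kappa$ in place of $\kappa$, the same bounds hold for both M2 and M3.*

For sufficiently small $u$, the pairs of Theorem 3.2(b) with $\varepsilon=6u$ violate (5.5). On these equations, every admissible pair of inexact Schur factors gives convergence when it is used throughout, but switching among such factors can destroy convergence.

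## 6. Conclusions

For small $u$ and $k\ge4\log_2(1/u)$, we have determined, up to absolute constants, the largest condition number at which refinement for the Sylvester equation can be certain to converge. Backward stable corrections raise the classical value $u^{-1}$ to $u^{-2}$. Reusing one pair of low-precision Schur factors in a high-precision loop, as in [8], raises it to $\min\{\sqrt k\,u^{-2},u^{-3}\}$. The underlying inequality between $\operatorname{sep}_F$ and $\operatorname{sep}_\lambda$ does not depend on any algorithm.

The constants in the lower bounds are far from optimized, and the extremal equations are highly nonnormal. The results do not say how often equations from applications come near these limits.

Several questions remain open. For $k<4\log_2(1/u)$, our bounds have the correct power of $u$ for each fixed $k$, but they differ by a factor of order up to $\sqrt k$. For varying Schur factors, we have determined the reach only in terms of $\underline\kappa$. Our upper bounds on the reach use complex errors, and real errors might allow more. Finally, Theorem 4.1 controls the forward error, and we have not shown that the residual reaches the level of the working precision when $u\kappa\gg1$.

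## References

1. R. H. Bartels and G. W. Stewart, *Algorithm 432: Solution of the matrix equation $AX+XB=C$*, Comm. ACM, 15 (1972), pp. 820–826.
2. C. Beattie, *Galerkin eigenvector approximations*, Math. Comp., 69 (2000), pp. 1409–1434; arXiv:math/9805028.
3. R. Bhatia and P. Rosenthal, *How and why to solve the operator equation $AX-XB=Y$*, Bull. London Math. Soc., 29 (1997), pp. 1–21.
4. S. Butterworth, *On the theory of filter amplifiers*, Experimental Wireless and the Wireless Engineer, 7 (1930), pp. 536–541.
5. E. Carson and N. J. Higham, *Accelerating the solution of linear systems by iterative refinement in three precisions*, SIAM J. Sci. Comput., 40 (2018), pp. A817–A847.
6. J. W. Demmel, *A Numerical Analyst's Jordan Canonical Form*, PhD thesis, University of California, Berkeley, 1983.
7. J. W. Demmel, *Computing stable eigendecompositions of matrices*, Linear Algebra Appl., 79 (1986), pp. 163–193.
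8. A. Dmytryshyn, M. Fasi, N. J. Higham, and X. Liu, *Mixed-precision algorithms for solving the Sylvester matrix equation*, arXiv:2503.03456, 2025.
9. E. P. Dolzhenko, *Rational approximations and boundary properties of analytic functions*, Mat. Sb., 69 (1966), pp. 497–524.
10. N. J. Higham, *Perturbation theory and backward error for $AX-XB=C$*, BIT, 33 (1993), pp. 124–136.
11. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.
12. D. Hinrichsen and A. J. Pritchard, *Stability radius for structured perturbations and the algebraic Riccati equation*, Systems Control Lett., 8 (1986), pp. 105–113.
13. T. Mitchell, *Fast computation of $\mathrm{sep}_\lambda$ via interpolation-based globality certificates*, arXiv:1911.05136, 2019.
14. O. Nevanlinna, *Sylvester equations and polynomial separation of spectra*, arXiv:1904.07549, 2019.
15. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
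16. M. Rosenblum, *On the operator equation $BX-XA=Q$*, Duke Math. J., 23 (1956), pp. 263–269.
17. G.-C. Rota and W. G. Strang, *A note on the joint spectral radius*, Indag. Math., 22 (1960), pp. 379–381.
18. V. Simoncini, *Computational methods for linear matrix equations*, SIAM Rev., 58 (2016), pp. 377–441.
19. M. N. Spijker, S. Tracogna, and B. D. Welfert, *About the sharpness of the stability estimates in the Kreiss matrix theorem*, Math. Comp., 72 (2003), pp. 697–713.
20. J. M. Varah, *On the separation of two matrices*, SIAM J. Numer. Anal., 16 (1979), pp. 216–222.
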